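# Conservative neural posterior estimation at near-optimal Wasserstein radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust neural posterior estimation (DRO-NPE) minimises a worst-case log-loss over a $p$-Wasserstein ball around $n$ simulations. Laplante et al. (2026) proved that this objective bounds miscoverage and miscalibration at radius $n^{-1/\max\{d,2p\}}$, where $d$ is the joint parameter–data dimension, given a moment of order $\beta>2p$. Under the same moment condition, we reduce the radius to $\tilde O((V/n)^{1/p-1/\beta}+n^{-1/2})$ for every architecture of pseudo-dimension $V$, including standard normalising flows with unconstrained weights. For miscoverage at levels in $[1/n,1-1/n]$, the radius $\tilde O(V/n+n^{-1/2})$ suffices, and it depends on the simulator only through the prior. The bounds lose a factor arbitrarily close to one, and lose nothing for sufficiently accurate posteriors. We show that this factor cannot be removed in general, and that both radii are optimal up to logarithms. Neither radius requires a smooth loss or a transport inequality.

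## 1 Introduction

Neural posterior estimation (NPE; Papamakarios and Murray, 2016) fits a conditional density to simulated parameter–data pairs. With few simulations, its credible regions often undercover (Hermans et al., 2022). Laplante et al. (2026) address this with DRO-NPE, which trains against the worst distribution in a Wasserstein ball. Their main result, Theorem 4.1, bounds the population risk by the robust objective, and through it KL-based miscoverage and miscalibration. Its proof places the true distribution inside the ball. For their cosmology application, this calls for a radius of order $n^{-1/41}$.

Smaller radii are known in distributionally robust optimisation (DRO) under other assumptions. Radii of order $n^{-1/2}$ are available for linear predictors (Shafieezadeh-Abadeh et al., 2019; Wu et al., 2022; Zhang et al., 2026). For nonlinear models and $p=2$, Gao (2023) obtains $\tilde O(n^{-1/2})$ with an additive remainder, assuming Talagrand's inequality and uniformly Lipschitz gradients. Azizian et al. (2023) remove the remainder for uniformly smooth, non-degenerate losses on a compact convex space. Le and Malick (2024) allow non-smooth losses on a compact space, with a transport budget of order $n^{-1/2}$, that is, a radius of order $n^{-1/(2p)}$. These results do not cover flows with unconstrained weights, whose losses have no uniform bound or smoothness constant. Moreover, Talagrand's inequality fails whenever the data are discrete or have heavier than Gaussian tails.

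In this paper, we use the fact that the NPE loss comes from a *normalised* density. Dilating the parameter raises the posterior entropy by an amount linear in the transport distance, whatever the simulator. No density can avoid this increase, so it pays for overfitting. Only rare, very large losses must be handled by moving mass over long distances.

We make three contributions. First, we prove dimension-free radii with explicit constants (Theorem 4.1). Second, we prove matching lower bounds (Theorem 4.3). Third, for trained coupling flows, light tails and $p=2$, we recover the risk bound of Laplante et al. with no extra factor. The radius is $\tilde O(n^{-1/3})$ in general and $\tilde O(n^{-1/2})$ for a well-specified flow (Corollary 4.4).

## 2 Background

**Neural posterior estimation.** Let $z=(x,\theta)\in\mathcal Z=\mathcal X\times\Theta\subseteq\mathbb R^d$ have law $P$, and let $P_n$ be the empirical measure of $n$ independent draws. We write $Pf$ for $\int f\,dP$, and $\tilde O$ hides powers of $\log n$. A conditional density $q(\theta\mid x)$, with distribution $Q_{\theta\mid x}$, has loss $\ell_q(z):=-\log q(\theta\mid x)$ and risk $\mathcal L_{\rm NPE}(q;P):=P\ell_q$. With $\pi(\theta\mid x)$ denoting the true posterior density and $K(P):=P\log\pi$,
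$$
\mathrm{kl}_{\rm NPE}(q):=\mathbb E_x\,\mathrm{KL}(P_{\theta\mid x}\,\|\,Q_{\theta\mid x})=\mathcal L_{\rm NPE}(q;P)+K(P).
$$
The DRO-NPE objective is
$$
\mathcal L^{\rm DRO}_\varepsilon(q):=\sup\{\tilde P\ell_q:\ W_p(\tilde P,P_n)\le\varepsilon\},
$$
where $W_p$ uses the Euclidean norm and $\tilde P$ ranges over distributions on $\mathcal Z$ for which $\tilde P\ell_q$ is defined.

**Assumption 2.1.** We have $\Theta=\mathbb R^k$, and $\pi$ is a Lebesgue density with $P|\log\pi|<\infty$. The family $\mathcal Q=\{q_\phi:\phi\in\Phi\}$, with $\Phi\subseteq\mathbb R^{d_\Phi}$ Borel, consists of positive conditional densities, jointly Borel in $(\phi,z)$. The sets
$$
\{(z,y)\in\mathcal Z\times\mathbb R:\ \ell_{q_\phi}(z)+b>y\},\qquad \phi\in\Phi,\ b\in\mathbb R,
$$
have VC dimension $V<\infty$. We call $V$ the pseudo-dimension of $\mathcal Q$, and note that $V\ge1$.

The space $\mathbb R^k$ is the one on which flows are normalised. The prior may still have bounded or disconnected support.

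**The existing guarantee.** Suppose $M_\beta:=P\|z\|^\beta<\infty$ for some $\beta>2p$. Using the concentration bounds of Fournier and Guillin (2015), Laplante et al. show that, with high probability,
$$
\mathcal L_{\rm NPE}(q_\phi;P)\le\mathcal L^{\rm DRO}_\varepsilon(q_\phi) \tag{1}
$$
for all $\phi$, once $\varepsilon\gtrsim n^{-1/\max\{d,2p\}}$. There is an additional logarithm when $d=2p$.

## 3 Uncertainty quantification metrics at finite resolution

For a measurable statistic $T(\theta;x)$, set
$$
\mathrm{kl}^T(q):=\mathbb E_x\,\mathrm{KL}(T_\#P_{\theta\mid x}\,\|\,T_\#Q_{\theta\mid x}).
$$
Both metrics of Laplante et al. have this form. Miscoverage $\mathrm{kl}^\alpha_{\rm cov}$ takes $T$ to be the indicator of the highest-density region of $Q_{\theta\mid x}$-mass $1-\alpha$. Miscalibration $\mathrm{kl}^S_{\rm cal}$ takes $T$ to be the rank $F^Q_{S\mid x}(S(\theta;x))$ of a summary $S$. By data processing, each is at most $\mathrm{kl}_{\rm NPE}$.

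Coverage curves and rank histograms use only moderately fine partitions, which suggests a further metric.

**Definition 3.1 (Error at resolution $n$).** Let $\mathrm{kl}^{[n]}(q):=\sup_T\mathrm{kl}^T(q)$, where $T$ ranges over finitely valued statistics such that $Q_{\theta\mid x}(T=j)\ge1/n$ for every value $j$ and every $x$.

This metric dominates $\mathrm{kl}^\alpha_{\rm cov}$ for all $\alpha\in[1/n,1-1/n]$. It also dominates the miscalibration of any summary with continuous $F^Q_{S\mid x}$, once ranks are grouped into at most $n$ equal bins.

## 4 Dimension-free radii for DRO-NPE

**The main result.** Fix $p\in[1,\infty)$, $\delta\in(0,1)$ and $\eta\in(0,1/2]$, and define
$$
L:=\log\frac{24n}{\delta},\qquad \xi:=\frac{72VL}{\eta^2n},\qquad \gamma:=5L\xi+\frac{6L^{3/2}}{\eta\sqrt n}.
$$
For a scale $R$ specified below and a deterministic radius $\varepsilon$, let
$$
\varepsilon_a:=12R\,\eta^{1/p}\gamma,\qquad G:=\frac k3\left[\log\left(1+\frac{\varepsilon}{6R\eta^{1/p}}\right)-\gamma\right].
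$$
If $\gamma\le1$ and $\varepsilon\ge\varepsilon_a$, then $G\ge0$, because $\log(1+2\gamma)\ge\gamma$ on $[0,1]$.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $\gamma\le1$.*

*(i) Suppose $R:=(4P\|\theta\|^p/\delta)^{1/p}<\infty$, and let $\varepsilon\ge\varepsilon_a$. With probability at least $1-\delta$, for all $\phi\in\Phi$,*
$$
(1-\eta)\,\mathrm{kl}^{[n]}(q_\phi)+\eta G\le\mathcal L^{\rm DRO}_\varepsilon(q_\phi)+K(P).
$$

*(ii) Suppose $R:=(4M_\beta/\delta)^{1/\beta}<\infty$ for some $\beta>2p$, and let $\varepsilon\ge\max\{\varepsilon_a,\varepsilon_b\}$, where*
$$
\varepsilon_b:=4R\left(\eta\,\frac{\beta-p}{\beta-2p}\right)^{1/p}\xi^{1/p-1/\beta}.
$$
*With probability at least $1-\delta$, for all $\phi\in\Phi$,*
$$
(1-\eta)\,\mathrm{kl}_{\rm NPE}(q_\phi)+\eta G\le\mathcal L^{\rm DRO}_\varepsilon(q_\phi)+K(P). \tag{2}
$$
*On this event, for all $\phi$ and $S$,*
$$
\max\Big\{\sup_{\alpha\in(0,1)}\mathrm{kl}^\alpha_{\rm cov}(q_\phi),\ \mathrm{kl}^S_{\rm cal}(q_\phi)\Big\}\le\frac{\mathcal L^{\rm DRO}_\varepsilon(q_\phi)+K(P)}{1-\eta},
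$$
*and (1) holds for every $\phi$ with $\mathrm{kl}_{\rm NPE}(q_\phi)\le G$.*

The proof is in Appendices A and B. Choosing $\eta=1/\log n$ makes the factor $1+o(1)$ and changes the radii only by logarithms. Since the objective increases with $\varepsilon$, the bounds extend, with the same $G$, to any larger radius selected from the data.

Part (ii) raises the exponent of $1/n$ from $\min\{1/d,1/(2p)\}$ to $\min\{1/2,1/p-1/\beta\}$. As $\beta>2p$, the gain is strict in every case except $p=1$, $d=2$, where both exponents equal $1/2$. For $p=2$ and light tails, taking $\beta=\log n$ gives $\tilde O(\sqrt{V/n})$. Part (i) places no moment condition on $x$, and its radius is linear in $V/n$. That radius can be computed from $V$ and one moment of the prior.

**Ideas behind the proof.** We build one distribution in the ball from three components. The first is essentially $P_n$, and controls the log-likelihood ratio truncated at $2\log n$. The second is a dilated copy of $P_n$, whose entropy gain absorbs all additive errors. The third is a small reweighted part of $P$, which restores the loss above the truncation level.

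The first component uses the classical route to fast rates for the log-loss (Wong and Shen, 1995; Zhang, 2006). It combines this with relative deviation bounds integrated over level sets (Vapnik, 1998; Cortes et al., 2019). That route controls Hellinger-type errors, and reaches the KL divergence only under tail conditions on the likelihood ratio (Grünwald and Mehta, 2020). Here transport replaces those conditions. The link between worst-case log-loss and maximum entropy is developed by Grünwald and Dawid (2004); see Vargas and Velasco (2021) for entropy optimisation over Wasserstein balls.

**Normalising flows.** The condition on $V$ needs no constraint on the weights; see Appendix D.1.

**Lemma 4.2.** *If $\ell_{q_\phi}(z)$ is computed from $(\phi,z)$ by a fixed finite sequence of arithmetic operations, comparisons, exponentials and logarithms, then $V<\infty$. For the masked autoregressive and coupling flows of Laplante et al. (2026, Appendix B.4), with $N$ tanh and softplus units, $V=O(d_\Phi^2N^2)$.*

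**Optimality.** The following lower bounds are proved in Appendix C.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $p\ge1$, and let $v\ge1$ and $n\ge2v$ be integers. In each case below, there are $P$ and $\mathcal Q$ satisfying Assumption 2.1, with $k=1$, a standard Laplace prior and $V\le3v$, for which the stated event has probability at least $c$.*

*(i) Some $\phi$ has $\mathcal L^{\rm DRO}_\varepsilon(q_\phi)+K(P)<0$ for all $\varepsilon\le c\,(v/n+n^{-1/2})$.*

*(ii) Given $\beta>2p$, $\eta\in[0,1/2]$ and $A_0>0$, put $\eta_*:=\max\{\eta,\sqrt{v/n}\}$. Here $M_\beta^{1/\beta}\le1+\beta$, and some $\phi$ and $\alpha$ satisfy*
$$
(1-\eta)\,\mathrm{kl}^\alpha_{\rm cov}(q_\phi)>\mathcal L^{\rm DRO}_\varepsilon(q_\phi)+K(P)+A_0
\quad\text{for all }\ \varepsilon\le c\,\eta_*^{1/p}\Big(\frac{v}{\eta_*^2n}\Big)^{1/p-1/\beta}.
$$

For fixed $\eta$ and $\delta<c$, both radii of Theorem 4.1 are therefore optimal in $(V,n)$ up to logarithms. The term $n^{-1/2}$ in Theorem 4.1(ii) is matched by case (i) with $v=1$, where $x$ is constant. For $p\ge2$, the dependence of Theorem 4.1(ii) on $\eta$ is optimal as well.

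Case (ii) with $\eta=0$ shows that the factor $1/(1-\eta)$ is needed to go below $(V/n)^{1/(2p)}$, and that no additive remainder depending only on $V$, $n$ and the moments can replace it. Taking $v$ proportional to $n$ shows that a dimension-free radius needs some restriction on $\mathcal Q$.

**Guarantees for the trained estimator.** For $t\ge0$, define the dilation
$$
q^t(\theta\mid x):=(1+t)^k\,q((1+t)\theta\mid x).
$$
The coupling flows above are closed under dilation, since it only rescales the first ActNorm layer. The next result is proved in Appendix D.2.

**Corollary 4.4.** *Let $p=2$, and fix $\delta\in(0,1/2)$ and $P,\mathcal Q$ satisfying Assumption 2.1. Suppose $P\exp(c_0\|z\|^{s_0})<\infty$ for some $c_0,s_0>0$. Suppose $q^\star$ minimises $\mathrm{kl}_{\rm NPE}$ over $\mathcal Q$, with value $\kappa^\star$, and $\ell_{q^\star}$ is $C^1$ on $\mathbb R^d$ with quadratic growth and a polynomially growing gradient.*

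*For any $\eta_n\in[n^{-1/3},1/2]$ there are radii $\varepsilon_n=\tilde O((\eta_nn)^{-1/2})$ and a constant $C$ such that, for large $n$, with probability at least $1-2\delta$, every minimiser $\hat q\in\mathcal Q$ of $\mathcal L^{\rm DRO}_{\varepsilon_n}$ satisfies*
$$
\mathrm{kl}_{\rm NPE}(\hat q)\le(1+2\eta_n)\kappa^\star+C\varepsilon_n. \tag{3}
$$
*Suppose further that $\mathcal Q$ is closed under dilation. If $\eta_n=n^{-1/3}$, or if $\kappa^\star=0$ and $\eta_n=1/\log n$, then on the same event*
$$
\mathcal L_{\rm NPE}(\hat q;P)\le\mathcal L^{\rm DRO}_{\varepsilon_n}(\hat q).
$$

Laplante et al. (2026, Lemma 4.3) verify the growth conditions for both types of flow. With $\eta_n=n^{-1/3}$, (3) gives excess risk $\tilde O(n^{-1/3})$. At the radius of their Theorem 4.1, their excess-risk bound has order $n^{-1/\max\{d,4\}}$.

## 5 Conclusion

Normalisation lets DRO-NPE certify miscoverage and miscalibration at dimension-free radii, which we have determined up to logarithms. The improvement concerns rates. Our constants are conservative and $V$ can be much larger than $d_\Phi$, so the condition $\gamma\le1$ excludes large networks trained on small budgets. The results apply to the exact robust objective. They pass to its gradient-penalised surrogate through Proposition 4.2 of Laplante et al., with the remainder stated there.

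# Appendix

Appendix A collects deterministic facts about truncated likelihood ratios. Appendix B proves Theorem 4.1, Appendix C proves Theorem 4.3, and Appendix D treats flows and the trained estimator.

## A Theory: truncated likelihood ratios

In Appendices A and B, we set
$$
\lambda:=\frac\eta3,\qquad a:=\frac{8VL}{n}=\lambda^2\xi,\qquad B:=2\log n,\qquad \sigma:=\frac Rn,\qquad t:=\frac{\varepsilon}{6R\eta^{1/p}}.
$$
Note that $L>3$ and $\lambda\le1/6$. The condition $\gamma\le1$ gives $\xi\le1$ and $2/n\le a\le1\le B$. In both parts of the theorem, $P\|\theta\|\le R$.

Let $1/\Lambda$ be the volume of a ball of radius $\sigma$ in $\mathbb R^k$. Write $\bar q:=q\wedge\Lambda$, $\bar\pi:=\pi\wedge\Lambda$ and $\bar\ell_q:=-\log\bar q$. We first show that a displacement of size $\sigma$ caps any density at $\Lambda$.

**Lemma A.1 (Capping).** *For each conditional density $q$ there is a Markov kernel $\mathsf C_q$ that fixes $x$, moves $\theta$ by at most $\sigma$, and sends $z$ to a point $z'$ with $\ell_q(z')\ge\bar\ell_q(z)$.*

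*Proof.* If $q(\theta\mid x)\le\Lambda$, do not move. Otherwise, draw $\theta'$ uniformly from $\{\theta':\|\theta'-\theta\|\le\sigma,\ q(\theta'\mid x)\le\Lambda\}$. This set has positive volume, or else $q(\cdot\mid x)$ would have integral greater than one. ∎

On the set $\{\pi>0\}$, which has full $P$-measure, define
$$
f_q:=\log\frac{\bar\pi}{\bar q},\qquad Y:=\log\frac{\Lambda}{\bar\pi}\ge0,\qquad \Gamma:=P\log\frac{\pi}{\bar\pi}\in[0,\infty),
$$
and put
$$
D(q):=P(f_q\wedge B)+\Gamma,\qquad g_q:=(f_q-B)_+.
$$
Then $f_q\ge-Y$. Since $\bar\ell_q=f_q+Y-\log\Lambda$ and $\Gamma=K(P)+PY-\log\Lambda$, we have
$$
\bar\ell_q+K(P)=(f_q\wedge B)+\Gamma+g_q+(Y-PY). \tag{4}
$$

**Lemma A.2.** *Every positive conditional density $q$ satisfies:*

1. $Pe^{-f_q}\le1+\Gamma$;
2. $D(q)+Pg_q\ge\mathrm{kl}_{\rm NPE}(q)$;
3. $D(q)\ge\mathrm{kl}^{[n]}(q)-1/n\ge-1/n$.

*Proof.* For the first claim, use $\pi/\bar\pi=1+(\pi/\Lambda-1)_+$, $\int\bar q\,d\theta\le1$ and $\bar q\le\Lambda$ to get
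$$
Pe^{-f_q}\le1+\mathbb E_x\int(\pi-\Lambda)_+\,d\theta=1+P(1-\Lambda/\pi)_+\le1+\Gamma.
$$
The last step is $1-1/y\le\log y$.

The second claim holds because $D(q)+Pg_q=P\log(\pi/\bar q)\ge P\log(\pi/q)$.

For the third, let $w:=\log(\pi/q)\wedge B$. Pointwise, $(f_q\wedge B)+\log(\pi/\bar\pi)\ge w$, so $D(q)\ge Pw$. Take $T$ as in Definition 3.1, and let $u(z)$ be $\log[P_{\theta\mid x}(T=j)/Q_{\theta\mid x}(T=j)]$ evaluated at $j=T(\theta;x)$. Then $Pu=\mathrm{kl}^T(q)$, $e^u\le n$ and $\int e^uq\,d\theta=1$. As $e^{-w}\le q/\pi+n^{-2}$,
$$
Pu-Pw\le Pe^{u-w}-1\le P(e^uq/\pi)+n^{-2}Pe^u-1\le1/n.
$$
Taking the supremum over $T$ completes the proof. ∎

## B Theory: the DRO-NPE radius

### B.1 Concentration results

We use the following relative deviation inequalities (Cortes et al., 2019, Section 3, with $\alpha=2$). Suppose a class of sets has at most $\mathcal S$ traces on any $2n$ points. Then each of the statements
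$$
P(A)-P_n(A)\le\sqrt{aP(A)}\ \ \forall A,\qquad\quad P_n(A)-P(A)\le\sqrt{aP_n(A)}\ \ \forall A \tag{5}
$$
fails with probability at most $4\mathcal Se^{-na/4}$. Solving the quadratic, the second implies $P_n(A)-P(A)\le\sqrt{aP(A)}+a$.

Let $H_t(x,\theta):=(x,(1+t)\theta)$. Then
$$
\ell_q(H_tz)=\ell_{q^t}(z)+k\log(1+t), \tag{6}
$$
so the family $\mathcal Q^t:=\{q^t:q\in\mathcal Q\}$ also has pseudo-dimension $V$.

**Lemma B.1.** *We have $PY\le2kL$. With probability at least $1-\delta$, the following hold together.*

- *(E1) For all $q\in\mathcal Q\cup\mathcal Q^t$ and $s>0$,*
$$
(P-P_n)(f_q>s)\le\sqrt{aP(f_q>s)},\qquad (P_n-P)(f_q\le-s)\le\sqrt{aP(f_q\le-s)}+a.
$$
- *(E2) $\max_iY(z_i)\le3kL$.*
- *(E3) $P_nY\ge PY-u_n$, where $u_n:=2kL^{3/2}/\sqrt n$.*
- *(E4) $P_n\|\theta\|^p\le R^p$, and in part (ii) of the theorem also $P_n\|z\|^p\le R^p$.*

*Proof.* We show that each event fails with probability at most $\delta/4$.

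For every real $s$,
$$
\{f_q>s\}=\{\ell_q-s>-\log\bar\pi\}\cup\{Y<-s\}.
$$
The functions $\bar\pi$ and $Y$ are fixed. By Sauer's lemma, these sets have at most $2(2n+1)^{V+1}$ traces on $2n$ points, as do their complements. By (5), (E1) fails with probability at most
$$
16(2n+1)^{V+1}e^{-2VL}\le16(\delta/8)^{2V}\le\delta/4.
$$

Next, for $y,\rho>0$, integrating $\pi<\Lambda e^{-y}$ over a ball gives
$$
P(Y>y,\ \|\theta\|\le\rho)\le(\rho/\sigma)^ke^{-y}.
$$
Take $\rho=Re^u$ and apply Markov's inequality to $\|\theta\|$. This yields
$$
P(Y>k\log n+2ku)\le2e^{-u},\qquad u\ge0.
$$
Setting $u=L$ and taking a union bound gives (E2). The same tail bound shows that $Y$ is stochastically dominated by $k\log n+2k(\log2+E)$, with $E$ standard exponential. Hence
$$
PY\le(PY^2)^{1/2}\le k(\log n+2\log2+2\sqrt2)\le\sqrt2\,kL.
$$
Because $Y\ge0$, Chernoff's method with $e^{-y}\le1-y+y^2/2$ bounds the failure probability of (E3) by $\exp(-nu_n^2/(2PY^2))\le e^{-L}$.

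Finally, (E4) follows from Markov's inequality, applied to $P_n\|\theta\|^p$ in part (i) and to $P_n\|z\|^\beta$ in part (ii). ∎

### B.2 Losses below the truncation level

Write $\Delta:=kLa/\lambda$, so that $5\Delta+u_n=\lambda k\gamma$.

**Lemma B.2.** *On the event of Lemma B.1, every $q\in\mathcal Q\cup\mathcal Q^t$ satisfies*
$$
P_n\bar\ell_q+K(P)\ge(1-\lambda)D(q)+P_ng_q-2\Delta-u_n.
$$

*Proof.* Write $f=f_q$. We start from
$$
(P-P_n)(f\wedge B)=\int_0^B(P-P_n)(f>s)\,ds+\int_0^\infty(P_n-P)(f\le-s)\,ds.
$$
By (E2) and $f\ge-Y$, the second integrand is non-positive for $s>3kL$. Apply (E1), and bound the probabilities by one on $[0,\sqrt a]$. This gives
$$
(P-P_n)(f\wedge B)\le2a+3kLa+\int_{\sqrt a}^B\sqrt{aP(f>s)}\,ds+\int_{\sqrt a}^\infty\sqrt{aP(f\le-s)}\,ds.
$$
Now use $\sqrt{ay}\le\lambda wy+a/(4\lambda w)$, with $w=1-e^{-s}$ in the first integral and $w=e^s-1$ in the second. For $\psi(s):=s-1+e^{-s}$,
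$$
\int_0^B(1-e^{-s})P(f>s)\,ds+\int_0^\infty(e^s-1)P(f\le-s)\,ds=P\psi(f\wedge B).
$$
By Lemma A.2(1), $P\psi(f\wedge B)\le D(q)+n^{-2}$. Direct integration also gives
$$
\int_{\sqrt a}^B\frac{ds}{1-e^{-s}}+\int_{\sqrt a}^\infty\frac{ds}{e^s-1}\le B+1+\log\frac1a\le3L.
$$
Therefore
$$
(P-P_n)(f\wedge B)\le\lambda D(q)+\lambda n^{-2}+2a+3kLa+\frac{3La}{4\lambda}\le\lambda D(q)+2\Delta.
$$
Integrating (4) against $P_n$ and using (E3) proves the claim. ∎

### B.3 Losses above the truncation level

The sample can miss a $\lambda$-fraction of a level set only if that set has probability below $\xi$. Such deficits are cheap to repair.

**Lemma B.3.** *In part (ii) of the theorem, on (E1), each $q\in\mathcal Q$ admits a measure $\nu\ll P$, concentrated on $\{f_q>B\}$, such that*
$$
\nu(\mathcal Z)\le\lambda\xi,\qquad \nu\|z\|^p\le\lambda R^p\,\frac{\beta-p}{\beta-2p}\,\xi^{1-p/\beta},\qquad P_ng_q+\nu g_q\ge(1-\lambda)Pg_q.
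$$

*Proof.* Write $f=f_q$ and $F(s):=P(f>s)$. Let $z\sim P$ and $W\sim\mathcal U[0,1]$ be independent. The randomised rank
$$
U:=F(f(z))+W\,P(\{z':f(z')=f(z)\})
$$
is uniform on $[0,1]$, and $U<F(s)$ implies $f(z)>s$. Define
$$
h(u):=\tfrac12\sqrt{a/u}\;\mathbf 1\{u\le\xi\},\qquad \nu(A):=\mathbb E\big[h(U)\,\mathbf 1\{z\in A,\ f(z)>B\}\big].
$$
The total mass is at most $\int_0^1h=\sqrt{a\xi}=\lambda\xi$.

Put $r:=\beta/(\beta-p)$, which lies in $(1,2)$ because $\beta>2p$. By Hölder's inequality,
$$
\nu\|z\|^p\le R^p\|h\|_{L^r[0,1]}=R^p\,\frac\lambda2\,(1-r/2)^{-1/r}\xi^{1/r}\le\frac{\lambda R^p\xi^{1/r}}{2-r}.
$$
This is the second claim.

Finally, fix $s\ge B$. If $F(s)\le\xi$, then $\nu(f>s)\ge\int_0^{F(s)}h=\sqrt{aF(s)}$. If $F(s)>\xi$, then $\sqrt{aF(s)}\le\lambda F(s)$. In either case (E1) gives
$$
P_n(f>s)+\nu(f>s)\ge(1-\lambda)F(s).
$$
Integrating over $s\ge B$ proves the third claim, including when $Pg_q=\infty$. ∎

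### B.4 Proof of Theorem 4.1

Work on the event of Lemma B.1 and fix $q\in\mathcal Q$. In part (i), let $\nu:=0$ and $\kappa:=\mathrm{kl}^{[n]}(q)$. In part (ii), take $\nu$ from Lemma B.3 and let $\kappa:=\mathrm{kl}_{\rm NPE}(q)$. With $m:=\nu(\mathcal Z)\le\lambda\xi\le\lambda$, define the probability measure
$$
\tilde P:=(1-2\lambda)\,P_n\mathsf C_q+(2\lambda-m)\,(H_t)_\#(P_n\mathsf C_{q^t})+\nu\mathsf C_q.
$$

**Step 1: $\tilde P$ lies in the ball.** Draw $z\sim P_n$, and independently select one of the three components with probabilities $1-2\lambda$, $2\lambda-m$ and $m$. In the first two cases, apply the corresponding kernel and map to $z$. In the third, apply $\mathsf C_q$ to an independent $z''\sim\nu/m$. This couples $P_n$ with $\tilde P$, and the displacement is at most
$$
\sigma+t(\|\theta\|+\sigma)\,\mathbf 1_{\rm second}+(\|z\|+\|z''\|)\,\mathbf 1_{\rm third}.
$$
By Minkowski's inequality, (E4) and $\sigma\le R$,
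$$
W_p(P_n,\tilde P)\le\sigma+2Rt\,\eta^{1/p}+m^{1/p}R+(\nu\|z\|^p)^{1/p}.
$$
The first term is at most $\varepsilon/6$, since $\varepsilon_a\ge72R/\sqrt n$. The second equals $\varepsilon/3$. The last two vanish in part (i), and in part (ii) each is at most $\varepsilon_b/4$ by Lemma B.3. Thus $W_p(P_n,\tilde P)\le\varepsilon$.

**Step 2: $\tilde P$ has large risk.** By Lemma A.1 and (6), $\ell_q$ is bounded below $\tilde P$-almost surely, and
$$
\begin{aligned}
\tilde P\ell_q+K(P)\ge{}&(1-2\lambda)\big[P_n\bar\ell_q+K(P)\big]\\
&+(2\lambda-m)\big[P_n\bar\ell_{q^t}+K(P)+k\log(1+t)\big]+\nu\big(\bar\ell_q+K(P)\big).
\end{aligned}
$$
Lemma B.2 bounds the first bracket. Lemmas B.2 and A.2(3) give
$$
P_n\bar\ell_{q^t}+K(P)\ge-1/n-2\Delta-u_n.
$$
Since $\nu$ is concentrated on $\{f_q>B\}$, identity (4) gives
$$
\nu(\bar\ell_q+K(P))\ge\nu g_q-m\,PY\ge\nu g_q-2\Delta.
$$
Adding these bounds and using $2\lambda-m\ge\lambda$, we obtain
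$$
\tilde P\ell_q+K(P)\ge(1-2\lambda)\big[(1-\lambda)D(q)+P_ng_q+\nu g_q\big]+\lambda k\log(1+t)-4\Delta-u_n-\frac1n.
$$
The bracket is at least $(1-\lambda)\kappa-1/n$. This follows from Lemma A.2(3) in part (i), and from Lemmas A.2(2) and B.3 in part (ii). Since $2/n\le\Delta$ and $5\Delta+u_n=\lambda k\gamma$,
$$
\mathcal L^{\rm DRO}_\varepsilon(q)+K(P)\ge(1-3\lambda)\kappa+\lambda k\big[\log(1+t)-\gamma\big]=(1-\eta)\kappa+\eta G.
$$
The bounds on miscoverage and miscalibration follow from data processing and $G\ge0$. If $\mathrm{kl}_{\rm NPE}(q)\le G$, the left side of (2) is at least $\mathrm{kl}_{\rm NPE}(q)$, which gives (1). ∎

## C Theory: lower bounds (proof of Theorem 4.3)

In both constructions, $\theta$ has density $\frac12e^{-|\theta|}$ and is independent of $x$, so $K(P)=-1-\log2$. The family consists of $2^v$ densities of the form $q_\phi(\theta\mid x)=\frac12e^{-|\theta-\mu_\phi(x)|}$. Counting traces gives $2^V\le2^v(V+1)$, and hence $V\le3v$.

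We use the Hölder bound $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$. We also use the Paley–Zygmund inequality $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ for $Z\ge0$.

**Case (i).** Let $c_1:=\inf_n\mathbb P\big(P_n|\theta|\le1-1/(2\sqrt n)\big)$. Each of these probabilities is positive, and so is their limit by the central limit theorem. Hence $c_1>0$.

Let $x$ be uniform on $\{1,\dots,v\}\subset\mathbb R$, and put $s:=(c_1/16)\sqrt{v/n}$. For $\phi\in\{\pm1\}^v$, let $\mu_\phi$ be a $1$-Lipschitz function with $\mu_\phi(j)=s\phi_j$. Each loss is then $\sqrt2$-Lipschitz.

Let $S_j:=\sum_{i:x_i=j}\operatorname{sign}\theta_i$ and $Z:=\sum_j|S_j|$, and choose $\phi$ with $\phi_jS_j=|S_j|$. For $|\mu|=s$,
$$
|\theta-\mu|\le|\theta|-\mu\operatorname{sign}\theta+2(s-|\theta|)_+.
$$
Since $W_1\le W_p$, it follows that
$$
\mathcal L^{\rm DRO}_\varepsilon(q_\phi)+K(P)\le P_n|\theta|-1+2P_n(s-|\theta|)_+-\frac{sZ}{n}+\sqrt2\,\varepsilon.
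$$
We have $2P(s-|\theta|)_+\le s^2$. By Markov's inequality, with probability at least $c_1/2$,
$$
P_n|\theta|-1\le-\frac1{2\sqrt n}\qquad\text{and}\qquad 2P_n(s-|\theta|)_+\le\frac{2s^2}{c_1}.
$$
Also $\mathbb ES_j^2=n/v$ and $\mathbb ES_j^4\le4(n/v)^2$. Hence $\mathbb EZ\ge\sqrt{vn}/2$ and $\mathbb EZ^2\le vn$, so $\mathbb P(Z\ge\sqrt{vn}/4)\ge1/16$. The variable $Z$ is independent of the $|\theta_i|$. Thus, with probability at least $c_1/32$,
$$
\mathcal L^{\rm DRO}_\varepsilon(q_\phi)+K(P)\le-\frac1{2\sqrt n}-\frac{c_1v}{128n}+\sqrt2\,\varepsilon.
$$
This proves (i).

**Case (ii).** Set
$$
\tau:=\min\Big\{\max\{1,(20\eta)^{-2}\},\ \frac n{2v}\Big\},\qquad \rho:=(\tau v/n)^{-1/\beta},
$$
with $0^{-2}=\infty$. Then $\tau\ge1$ and $\eta_*^{-2}/400\le\tau\le\eta_*^{-2}$. Let $x\in\mathbb R^v$ equal $\rho e_j$ with probability $\tau/n$ for each $j$, and $0$ otherwise. Then $P\|x\|^\beta=1$, so $M_\beta^{1/\beta}\le1+\beta$. For $\phi\in\{0,1\}^v$ and a large $A$, take $\mu_\phi:=Ab_\phi$, where
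$$
b_\phi(x):=\sum_j\phi_j\big(1-2\|x-\rho e_j\|/\rho\big)_+\in[0,1].
$$
On the atoms of $x$, the function $b_\phi$ equals $0$ or $1$. Increasing it from an atom requires a displacement of at least $\rho/2$. Since $|\theta-Ab_\phi|\le|\theta|+Ab_\phi$,
$$
\mathcal L^{\rm DRO}_\varepsilon(q_\phi)+K(P)\le P_n|\theta|+\varepsilon+A\big[P_nb_\phi+(2\varepsilon/\rho)^p\big]. \tag{7}
$$

Take $\alpha:=e^{-(A-\sqrt A)}$. Where $b_\phi(x)=1$, the highest-density region is $[\sqrt A,\,2A-\sqrt A]$, and its true posterior mass is at most $e^{-\sqrt A}$. Hence, uniformly in $\phi$ as $A\to\infty$,
$$
\mathrm{kl}^\alpha_{\rm cov}(q_\phi)\ge\big[(1-e^{-\sqrt A})(A-\sqrt A)-\log2\big]Pb_\phi=A\,Pb_\phi-o(A). \tag{8}
$$

Let $N_j$ count the observations at $\rho e_j$, and let $Z_j:=((1-\eta)\tau-N_j)_+$. We claim that $\mathbb EZ_j\ge\sqrt\tau/10$. If $\tau=1$, then $\mathbb EZ_j\ge\mathbb P(N_j=0)/2\ge1/8$. If $\tau>1$, then $\eta\sqrt\tau\le1/20$. In that case $\operatorname{Var}N_j\ge\tau/2$ and $\mathbb E(N_j-\tau)^4\le5(\operatorname{Var}N_j)^2$, so
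$$
\mathbb EZ_j\ge\tfrac12\mathbb E|N_j-\tau|-\eta\tau\ge\tfrac12\sqrt{\tau/10}-\sqrt\tau/20\ge\sqrt\tau/10.
$$
As $\mathbb EZ_j^2\le\tau$, the sum $Z:=\sum_jZ_j$ is at least $v\sqrt\tau/20$ with probability at least $1/400$. Independently, $P_n|\theta|\le2$ with probability at least $1/2$.

On the intersection of these events, choose $\phi_j:=\mathbf 1\{Z_j>0\}$, so that $(1-\eta)Pb_\phi-P_nb_\phi=Z/n$. Let
$$
\varepsilon_0:=\frac\rho2\Big(\frac{v\sqrt\tau}{40n}\Big)^{1/p}\ge\frac{\eta_*^{1/p}}{32000}\Big(\frac v{\eta_*^2n}\Big)^{1/p-1/\beta}.
$$
For all $\varepsilon\le\varepsilon_0$, (7) and (8) give
$$
(1-\eta)\mathrm{kl}^\alpha_{\rm cov}(q_\phi)-\mathcal L^{\rm DRO}_\varepsilon(q_\phi)-K(P)\ge\frac{Av\sqrt\tau}{40n}-o(A)-2-\varepsilon_0.
$$
The right side is deterministic, and exceeds $A_0$ for large $A$. ∎

## D Theory: flows and the trained estimator

### D.1 Pseudo-dimension of normalising flows (proof of Lemma 4.2)

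Under the first hypothesis, the sets in Assumption 2.1 belong to a family definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), and definable families in o-minimal structures have finite VC dimension (Laskowski, 1992).

For the second claim, recall that a Pfaffian chain of degree $D_1$ on $\mathbb R^l$ is a list of smooth functions with the following property. Every partial derivative of each function is a polynomial of degree at most $D_1$ in the variables, that function and its predecessors. Suppose membership in a set is decided by the sign of a polynomial of degree $D_2$ in $l$ parameters and a chain of length $J$. Karpinski and Macintyre (1997) bound the VC dimension of such sets by
$$
O\big(l^2J^2+lJ\log(l(D_1+D_2))\big).
$$

The ActNorm log-determinants do not depend on $z$, so we absorb them into $b$ and take $l=d_\Phi+1$. List the units in order of evaluation. A hidden unit with input $y$ contributes $\tanh y$ to the chain. A scale unit computes $\varsigma=\operatorname{softplus}(y')$, where $y'=y$ or $y'=\sinh^{-1}y+\log(e-1)$. It contributes
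$$
(1+y^2)^{-1/2},\quad(1+e^{-y'})^{-1},\quad\varsigma,\quad1/\varsigma,\quad\log\varsigma.
$$
The derivative in $y$ of each function is a polynomial of bounded degree in $y$, that function and its predecessors. Every unit input, and the loss itself, is a polynomial of degree $O(N)$ in $(\phi,z)$ and previously listed functions. By the chain rule, $J\le5N$, $D_2=O(N)$ and $D_1=O(N^2)$. Hence $V=O(d_\Phi^2N^2)$. ∎

### D.2 Proof of Corollary 4.4

Write $\eta=\eta_n$. Constants below do not depend on $n$. Apply Theorem 4.1(ii) with $\beta=\log n$ at the radius $\varepsilon_0:=\max\{\varepsilon_a,\varepsilon_b\}$. The tail condition gives $R=O((\log n)^{1/s_0})$. Also $\xi^{-1/\beta}\le e$, $\gamma\to0$ and $R\ge P\|z\|>0$. Thus
$$
\varepsilon_0=\tilde O((\eta n)^{-1/2}),\qquad \varepsilon_0\sqrt{\eta n}\to\infty.
$$
Set $\varepsilon_n:=3\varepsilon_0$.

**Oracle inequality.** Write $\ell^\star:=\ell_{q^\star}$. Use the gradient bound when $\|z'-z\|\le1$, and quadratic growth otherwise. For some $j\ge2$, this gives
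$$
\ell^\star(z')\le\ell^\star(z)+C(1+\|z\|)^j\|z'-z\|+C\|z'-z\|^2.
$$
By the Chebyshev and Markov inequalities, with probability at least $1-\delta$,
$$
P_n\ell^\star\le P\ell^\star+Cn^{-1/2}\qquad\text{and}\qquad P_n(1+\|z\|)^{2j}\le C_1^2.
$$
On this event, Cauchy–Schwarz yields $\mathcal L^{\rm DRO}_{\varepsilon_n}(q^\star)+K(P)\le\kappa^\star+C\varepsilon_0$. We also have
$$
\mathcal L^{\rm DRO}_{\varepsilon_0}(\hat q)\le\mathcal L^{\rm DRO}_{\varepsilon_n}(\hat q)\le\mathcal L^{\rm DRO}_{\varepsilon_n}(q^\star).
$$
Combining these with (2) and $1/(1-\eta)\le1+2\eta$ proves (3).

**Exact risk bound.** Let $\kappa:=\mathrm{kl}_{\rm NPE}(\hat q)$. Under either choice of $\eta$, we have $\eta\to0$ and $\eta\kappa^\star=o(\varepsilon_0)$. So (3) gives $\kappa-\kappa^\star\le C_2\varepsilon_0$ and $\eta\kappa=o(\varepsilon_0)$, uniformly on the event considered.

Fix a constant $\omega\in(0,1/4]$ with $\sqrt\omega\le1/(4C_1C_2)$. Put $s:=\varepsilon_0/(C_1\sqrt\omega)$, which is at most one for large $n$. If $P'$ and $P''$ lie within $W_2$-distance $\varepsilon_0$ of $P_n$, then
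$$
W_2^2\big((1-\omega)P'+\omega(H_s)_\#P'',\,P_n\big)\le\varepsilon_0^2+\omega(2\varepsilon_0+sC_1)^2\le\varepsilon_n^2.
$$
Taking suprema over $P'$ and $P''$, and using (6),
$$
\mathcal L^{\rm DRO}_{\varepsilon_n}(\hat q)\ge(1-\omega)\mathcal L^{\rm DRO}_{\varepsilon_0}(\hat q)+\omega\big[\mathcal L^{\rm DRO}_{\varepsilon_0}(\hat q^{\,s})+k\log(1+s)\big].
$$
Since $\hat q^{\,s}\in\mathcal Q$, inequality (2) applies to both densities, and $\mathrm{kl}_{\rm NPE}(\hat q^{\,s})\ge\kappa^\star$. Using $\log(1+s)\ge s/2$, we conclude that
$$
\mathcal L^{\rm DRO}_{\varepsilon_n}(\hat q)+K(P)\ge\kappa-\eta\kappa-\omega C_2\varepsilon_0+\frac{\sqrt\omega\,\varepsilon_0}{2C_1}\ge\kappa-\eta\kappa+\frac{\sqrt\omega\,\varepsilon_0}{4C_1}.
$$
For large $n$, the right side is at least $\kappa=\mathcal L_{\rm NPE}(\hat q;P)+K(P)$. ∎
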